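# The Price of Unbiased Minimizers in Convex Optimization: Merging Gaps, Heavy Tails, and Scaling Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging independent runs of an optimizer removes their variance but leaves their bias. Asi, Carmon, Jambulapati, Jin and Sidford (2021) estimate the minimizer of a strongly convex function with bias $\delta$, at expected gradient cost and variance both $O(\log(1/\delta))$. Their estimator is heavy-tailed, and they left open whether an equally cheap *bounded* estimator exists. We view an estimator as a merge of experts trained for different lengths, and separate its optimization error from its instability at each length. This gives three results. (i) The bounded estimator does not exist. Error at most $B$ and bias $\delta$ require $\Omega(1/(B\delta))$ expected queries, even with exact subgradients, and every moment above the second has polynomial cost. (ii) For small root-mean-square error $B$, the optimal cost is $\Theta(B^{-2}\log^2(eB/\delta))$, so the squared logarithm is necessary. (iii) For smooth losses we determine the optimal cost, up to constants, for every finite moment $p>1$ and every modulus of continuity $\omega$ of the population Hessian. Exact unbiasedness with bounded variance and expected cost is possible if and only if $\int_0^1\omega(r)\,dr/r<\infty$.

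**Index Terms:** Unbiased Estimation, Model Merging, Stability, Oracle Complexity, Multilevel Monte Carlo.

## I. Introduction

Many algorithms solve a strongly convex subproblem repeatedly and average the answers. Examples include stochastic proximal methods, gradient methods on the Moreau envelope, and ball-oracle acceleration [2], [8]. In these methods, independent errors cancel and systematic errors accumulate. This raises a basic question: *how many gradients does it take to estimate a minimizer with almost no bias?*

Normalize the Lipschitz and strong convexity constants to one. Stochastic gradient descent (SGD) guarantees bias $\delta$ after about $\delta^{-2}$ steps. By randomizing the training length, Asi et al. [2] reduce the expected cost to $O(\log(1/\delta))$, with variance $O(\log(1/\delta))$. Their estimator occasionally makes a very long run and gives it a very large weight.

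They ask whether the same cost is possible when the squared error must be $O(\log(1/\delta))$ with probability one. They show that such an estimator would give optimal differentially private non-smooth optimization in nearly linear time.

Our approach has a parallel in the study of model merging by Li et al. [1]. They consider experts trained for different numbers of steps, and split the error of the merged model into two terms. The optimization term falls with training length, while the $L_2$-stability term grows with it.

A low-bias estimator has the same structure. Its longest runs determine its bias, and the large weights on those rare runs make it unstable. We quantify this trade-off at each training length and prove that it constrains every algorithm. We use the terminology of [1] and rely on none of its theorems.

**Table I. Expected number of gradient queries for bias $\delta$ and error $B$, with $\delta\le B$ small.**

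| Requirement | Earlier work | This paper |
|---|---|---|
| Error at most $B$ almost surely, exact subgradients | Logarithmic cost open, even for $B^2\asymp\log(1/\delta)$ [2] | $\Theta(1/(B\delta))$; the lower bound also holds for large $B$ |
| Root-mean-square error $B$ | $O(B^{-2}\log^2(1/\delta))$ [2] | $\Theta(B^{-2}\log^2(eB/\delta))$ |
| Zero bias and finite variance, smooth losses | Sufficient conditions [3], [4] | Finite exactly under a Dini condition |

Our contributions are as follows.

- **No bounded low-bias estimator.** We answer the question of [2] negatively. The lower bound allows exact subgradients, arbitrary randomization and adaptive stopping.
- **The optimal cost for every moment.** We give matching bounds for all $1<p\le\infty$. Removing bias costs a constant factor for $p<2$, a squared logarithm for $p=2$, and a polynomial for $p>2$.
- **A sharp regularity threshold.** For smooth losses, the cost is governed by the *merging gap*: the difference between an expert trained on pooled data and the average of two experts trained on its halves. The upper bound is dimension-free, and the matching lower bound holds in dimension one.

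## II. Related Works

We review constructions of low-bias estimators and then their known limitations.

### A. Debiasing and Merging Methods

**Multilevel methods** write a limit as a telescoping sum [5]. Sampling the terms at random removes the bias [6], [7]. Blanchet and Glynn [3] and Blanchet, Glynn and Pei [4] apply this to empirical risk minimizers under sufficient regularity conditions. The difference that we call the merging gap is their antithetic difference. Asi et al. [2] use SGD iterates and need no smoothness. Our upper bounds use these constructions with level probabilities tuned to the $p$-th moment. For non-smooth losses and $p=2$, ours is a minor refinement of [2].

**Parameter averaging** is analyzed in [9], and its bias is exhibited in [10]. The analysis in [1] builds on the on-average model stability of Lei and Ying [11]. Our experts for smooth losses use the control variate of SVRG [12] with fresh samples, as in [13].

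**Open Questions:** These works analyze particular estimators. They do not determine whether the heavy tails, the logarithms or the regularity conditions are necessary.

### B. Theoretical Limits of Unbiased Estimation

**Statistical lower bounds** show that reducing bias can force large variance [14], and that non-differentiable functionals resist unbiased estimation [15]. These concern a fixed experiment or its local limit. Wolfowitz [16] handles a random sample size by applying Wald's identity to the score, a device that we also use.

**Bernoulli factories** are bounded unbiased estimators of a function of a coin's bias. The tails of their running times are tied to the smoothness of that function [17], [18]. This is the closest precedent for our regularity threshold.

**Oracle lower bounds** reveal randomly rotated directions one at a time [19], [20]. We use this technique with a function that is hard at all training lengths simultaneously.

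**Open Questions:** To our knowledge, no earlier result settles the question of [2], or gives the optimal relation between bias, moments and expected gradient cost.

## III. Problem Formulation

Let $F$ be a $1$-strongly convex function with minimizer $x^*$. An *estimator* is a randomized algorithm that makes a random number $K$ of adaptive oracle queries and returns $X\in\mathbb R^d$. The output may lie outside the domain.

Fix $1<p\le\infty$, and let $q\in[1,\infty)$ satisfy $1/p+1/q=1$. Write $\|\cdot\|$ for the Euclidean norm and $\|Y\|_{L_p}=(\mathbb E\|Y\|^p)^{1/p}$, with the essential supremum when $p=\infty$.

**Definition 1 (Cost of Debiasing).** For a class of problems, $\mathcal T_p(\delta,B)$ is the infimum of those $T$ for which some estimator satisfies
$$\|\mathbb EX-x^*\|\le\delta,\qquad \|X-x^*\|_{L_p}\le B,\qquad \mathbb EK\le T\tag{1}$$
on every problem in the class, in every dimension.

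**Remark 1 (Optimization Error and Stability).** Let $x_{avg}$ be the average of $N$ independent copies of $X$, and let $X'$ be an independent rerun. Then
$$\mathbb E\|x_{avg}-x^*\|^2=\underbrace{\|\mathbb EX-x^*\|^2}_{\text{optimization error}}+\frac1{2N}\underbrace{\mathbb E\|X-X'\|^2}_{L_2\text{-stability}}.\tag{2}$$
Here stability refers to resampling the whole run, whereas [1], [11] resample one example. The parameter $\delta$ controls the part of the error that merging cannot remove, and $B$ controls the rest.

## IV. Theoretical Analysis

We state the assumptions, then two general lemmas, then the main bounds. The proofs are in the Appendix. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $p$ and, for smooth losses, on $L$.

**Assumption 1 (Non-Smooth Class).** $F(x)=f(x)+\frac12\|x\|^2$ on the unit ball, where $f$ is convex and $1$-Lipschitz. A query at a point of the ball returns the value of $f$ and an exact subgradient.

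**Assumption 2 (Smooth Class).** $F(x)=\mathbb E_z\,\ell(x;z)$ is $1$-strongly convex on $\mathbb R^d$, and $\|x^*\|\le1$. Each $\nabla\ell(\cdot;z)$ is $L$-Lipschitz, with $L\ge2$, and $\|\nabla\ell(x^*;z)\|\le2$. A query returns $\nabla\ell(x;z)$ for a fresh or previously used sample. For all $x$ and $h\neq0$,
$$\|\nabla F(x+h)+\nabla F(x-h)-2\nabla F(x)\|\le2L\|h\|\,\omega(\|h\|).\tag{3}$$
Here $\omega:(0,\infty)\to(0,1]$ is a given nondecreasing function such that $\omega(r)/r$ is nonincreasing and $\omega(1)=1$.

**Remark 2 (Role of the Assumptions).** For Lipschitz constant $G$ and strong convexity $\mu$, measure $\delta$ and $B$ in units of $G/\mu$. Condition (3) is automatic when $\omega\equiv1$. It also holds whenever $\nabla^2F$ has modulus of continuity $2L\omega$. It concerns only the population objective.

### A. Debiasing through Merging Gaps

Define
$$\beta(r)=r\omega(r),\qquad \Phi(\delta,B)=\int_0^B\frac{\omega(r)}{r^{2/q}}\,\mathbf 1\{\beta(r)\ge\delta\}\,dr.$$
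The first lemma combines experts of different lengths into one estimator.

**Lemma 1 (Merging Experts of Different Lengths).** Suppose that for each $n\ge1$ we can generate random vectors $Y_n$ and $D_n$ with $O(n)$ queries, such that
$$\|Y_n-x^*\|_{L_p}\lesssim n^{-1/2},\qquad \mathbb ED_n=\mathbb EY_{2n}-\mathbb EY_n,\qquad \|D_n\|_{L_p}\lesssim\beta(n^{-1/2}).$$
Then $\mathcal T_p(\delta,B)\lesssim B^{-2}+(\Phi(\delta,B)/B)^q$ for $0\le\delta\le B\le1$, $B>0$.

The second lemma is its converse. If the bias at resolution $r$ can only be corrected by runs of length about $r^{-2}$ or more, then the contributions of different resolutions add up.

**Lemma 2 (Optimization–Stability Trade-off).** Let $(r_j)$ be a decreasing geometric sequence with a fixed ratio, and let $Z,W\ge0$ be random variables. Let $\kappa(u)=\mathbf 1\{u>1\}$; when $p<\infty$, the choice $\kappa(u)=\min\{1,u\}$ is also allowed. If $0\le b_j\le\mathbb E[Z\kappa(r_j^2W)]$ for all $j$, then
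$$\sum_j b_j\,r_j^{-2/q}\lesssim\|Z\|_{L_p}\,(\mathbb EW)^{1/q}.$$

### B. Tight Bounds on the Cost of Debiasing

**(I). The Merging Gap.** Under Assumption 2, let $p<\infty$, $s=\max\{p,2\}$ and $\eta_k=2/(k+\lceil16sL^2\rceil)$ for $k\ge0$. Given a dataset $\mathcal D$ of $n$ independent samples, the expert $\mathcal A_n(\mathcal D)$ is computed with $4n$ queries.

1. Run $n$ steps of SGD from $0$, with fresh samples and step sizes $\eta_k$. Call the last iterate $\bar x$.
2. Compute $v=\frac1n\sum_{z\in\mathcal D}\nabla\ell(\bar x;z)$.
3. Starting from $y_0=\bar x$ and using fresh samples $z_k$, iterate
$$y_{k+1}=y_k-\eta_k\big(\nabla\ell(y_k;z_k)-\nabla\ell(\bar x;z_k)+v\big),$$
and return $y_n$.

For independent datasets $\mathcal D',\mathcal D''$ of size $n$, the *merging gap* is
$$D_n=\mathcal A_{2n}(\mathcal D'\cup\mathcal D'')-\tfrac12\big(\mathcal A_n(\mathcal D')+\mathcal A_n(\mathcal D'')\big).$$

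**Theorem 1 (Stability and Merging Gap).** Let $\Psi=(\nabla F)^{-1}$ and $\bar g=\frac1n\sum_{z\in\mathcal D}\nabla\ell(x^*;z)$. Under Assumption 2,
$$\|\mathcal A_n(\mathcal D)-\Psi(-\bar g)\|_{L_s}\lesssim\frac1n,\qquad\|\mathcal A_n(\mathcal D)-x^*\|_{L_s}\lesssim\frac1{\sqrt n},\qquad\|D_n\|_{L_s}\lesssim\beta(n^{-1/2}).$$

Thus resampling everything outside $\mathcal D$ moves the expert by only $O(1/n)$. Its remaining instability enters through a sample mean, and cancels to first order in the merging gap.

**(II). Non-Smooth Losses.**

**Theorem 2 (Tight Cost without Smoothness).** There is $c=c(p)>0$ such that, under Assumption 1, for $0<B\le c$ and $0\le\delta\le B$,
$$\mathcal T_p(\delta,B)\asymp\frac1{B^2}\times\begin{cases}1,&1<p<2,\\ \log^2(eB/\delta),&p=2,\\ (B/\delta)^{2-q},&2<p\le\infty.\end{cases}$$
The last two expressions are infinite when $\delta=0$.

For $0<\delta\le c$ and arbitrary $B\ge\delta$, the lower bound for $p>2$ remains valid, and
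$$\mathcal T_2(\delta,B)\gtrsim\min\{\delta^{-1},\,B^{-2}\log^2(1/\delta)\}.$$
For $p\le2$, all these bounds also hold for the larger class of unbiased stochastic subgradient oracles with second moment at most one.

**(III). Smooth Losses.**

**Theorem 3 (Tight Cost with Smoothness).** Under Assumption 2, for $1<p<\infty$, $0<B\le1/24$ and $0\le\delta\le B$,
$$\mathcal T_p(\delta,B)\asymp\frac1{B^2}+\left(\frac{\Phi(\delta,B)}{B}\right)^q.$$
The lower bound holds for $d=1$. It holds even if the estimator knows the loss, observes the samples, and pays only for the number of distinct samples.

## V. Scaling Laws

We now read off the effect of each parameter. All statements follow from Theorems 2 and 3; we report no experiments.

### A. Impact of the Tail Requirement ($p$)

**Corollary 1 (No Efficient Bounded Estimator).** Under Assumption 1, let $\delta$ be small and $B\ge\delta$. Any estimator with bias at most $\delta$ and $\|X-x^*\|\le B$ almost surely needs $\Omega(1/(B\delta))$ expected queries.

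This is Theorem 2 with $q=1$. The estimator sought in [2] has $B=O(\sqrt{\log(1/\delta)})$, so its cost is
$$\Omega\!\left(\frac1{\delta\sqrt{\log(1/\delta)}}\right)$$
rather than $O(\log(1/\delta))$. Asking only for sub-Gaussian tails does not help. A polylogarithmic third moment already forces a cost of $\delta^{-1/2}$, up to logarithms. The corollary closes this route to private optimization and says nothing about other routes.

### B. Impact of the Bias ($\delta$)

For $p=2$ and costs below $1/\delta$, Theorem 2 shows that expected cost times mean squared error is $\Omega(\log^2(1/\delta))$. The estimator of [2] is therefore optimal up to a constant. By Theorem 3 with $\omega\equiv1$, the squared logarithm is already necessary for a smooth loss in one variable.

### C. Impact of the Hessian's Regularity ($\omega$)

**Corollary 2 (Threshold for Exact Unbiasedness).** Under Assumption 2, let $2\le p<\infty$. An exactly unbiased estimator with uniformly bounded $p$-th moment and expected cost exists if and only if
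$$\int_0^1\omega(r)\,r^{-2/q}\,dr<\infty.$$

*Proof.* By Fact 1 in the Appendix, averaging a fixed number of copies reduces any finite $B$ to $1/24$. Apply Theorem 3 with $\delta=0$. ∎

For $p=2$ this is the Dini condition. Continuity of the Hessian is not enough, as a modulus of order $1/\log(1/r)$ shows. For a $\nu$-Hölder Hessian, the condition reads $\nu>1-2/p$.

### D. Impact of the Number of Experts ($N$)

**Corollary 3 (Cost of Uncoordinated Merging).** Consider Assumption 1, or Assumption 2 with $\omega\equiv1$, and let $\alpha\sqrt N$ be at most a small constant. Suppose that the average of $N$ independent runs of one algorithm must have mean squared error at most $\alpha^2$. The optimal total expected cost is $\Theta(\alpha^{-2}\log^2(eN))$.

*Proof.* By (2), the parameters $(\delta,B)=(\alpha,\alpha\sqrt N)$ are necessary and $(\alpha/2,\alpha\sqrt N/2)$ are sufficient. Multiply $\mathcal T_2$ by $N$. ∎

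## VI. Conclusion

Separating optimization error from stability at each training length determines the cost of debiasing a minimizer. For non-smooth losses, both the heavy tails and the squared logarithm of the known estimator are unavoidable. For smooth losses, one integral of the Hessian's modulus gives the optimal cost.

Three matters remain open. We have not optimized the dependence on $L$. Our smooth upper bound queries a sample at two points, and we do not determine the cost when only one query per sample is allowed. Finally, the exact-subgradient lower bound uses high dimension. Some growth in dimension is necessary, because cutting-plane methods use $O(d\log(1/\delta))$ queries, but we do not determine the exact dependence on $d$.

## Appendix

### A. Preliminary Lemmas

We use two known results.

**Fact 1** ([21], [22], applied to column vectors). If $2\le s<\infty$ and $\mathbb E[\xi\mid Y]=0$, then
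$$\|Y+\xi\|_{L_s}^2\le\|Y\|_{L_s}^2+(s-1)\|\xi\|_{L_s}^2.$$
In particular, a mean of $n$ independent centered vectors of norm at most $a$ has $L_s$ norm at most $a\sqrt{s/n}$.

**Fact 2** ([23]). Let $F$ be $1$-strongly convex on a closed convex set, with unbiased subgradients of second moment at most $G^2$. Run $n$ steps of projected SGD with step sizes $2/(k+1)$. The linearly weighted average $Y_n$ of the iterates satisfies $\mathbb EF(Y_n)-F(x^*)\le2G^2/(n+1)$. Hence $\mathbb E\|Y_n-x^*\|^2\le4G^2/n$.

**Lemma 3 (Sums and Integrals).** Let $(r_j)$ be a decreasing geometric sequence with fixed ratio and first term comparable to $B$. For any fixed $A>0$,
$$B^{1-2/q}+\sum_{j:\,\beta(r_j)\ge A\delta}\beta(r_j)\,r_j^{-2/q}\asymp B^{1-2/q}+\Phi(\delta,B).$$

*Proof.* Put $H(r)=\beta(r)r^{-2/q}$. Then $\Phi$ is the integral of $H(r)\,dr/r$ over $\{r\le B:\beta(r)\ge\delta\}$. For $a\ge1$,
$$a\beta(r)\le\beta(ar)\le a^2\beta(r).\tag{4}$$
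So $H$ changes by a bounded factor between consecutive grid points. By (4), the lower cutoffs of the sum and the integral have bounded ratio, or are both zero. The upper cutoffs also have bounded ratio.

The two ranges therefore differ by $O(1)$ grid cells. If they share a full cell, each extra cell is comparable to a shared one. Otherwise every cell has $r\asymp B$ and contributes $O(B^{1-2/q})$. ∎

**Lemma 4 (Moments of SGD).** Let $V$ be $1$-strongly monotone and $L$-Lipschitz, with $V(y^\circ)=0$. Let $y_0$ be fixed and $y_{k+1}=y_k-\eta_k(V(y_k)+\xi_k)$, with $\eta_k$ as in Section IV. Suppose that $\xi_k$ is centered given the past and that $\|\xi_k\|\le2L\|y_k-y^\circ\|+\sigma$. Then
$$\|y_n-y^\circ\|_{L_s}\lesssim(\|y_0-y^\circ\|+\sigma)/\sqrt n.$$

*Proof.* Let $a_k=\|y_k-y^\circ\|_{L_s}^2$ and $k_0=\lceil16sL^2\rceil$. By Fact 1 and $\eta_k\le1/(8sL^2)$,
$$a_{k+1}\le(1-2\eta_k+\eta_k^2L^2)a_k+(s-1)\eta_k^2(8L^2a_k+2\sigma^2)\le(1-\eta_k)a_k+2s\eta_k^2\sigma^2.$$
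Put $A=\max\{k_0a_0,\,8s\sigma^2\}$ and $u=k+k_0$. If $a_k\le A/u$, then $a_{k+1}\le A(u-1)/u^2\le A/(u+1)$. Induction finishes the proof. ∎

### B. Proofs of the Main Results

### Step 1: The Two General Lemmas

**Proof of Lemma 1.** Let $t_0=\lceil C/B^2\rceil$ for a large constant $C$. Put $t_j=2^jt_0$ and $\beta_j=\beta(t_j^{-1/2})$. By (4), $\beta_{j+1}\le\beta_j/\sqrt2$. Since $\mathbb EY_n\to x^*$,
$$\|\mathbb EY_{t_J}-x^*\|\le\sum_{j\ge J}\|\mathbb ED_{t_j}\|\le C_1\beta_J.$$
Let $J$ be the first index with $C_1\beta_J\le\delta$, and let $J=\infty$ if $\delta=0$. If $J=0$, return $Y_{t_0}$. Otherwise define
$$S=\sum_{j<J}\beta_jt_j^{1/q},\qquad M=(S\sqrt{t_0})^q,\qquad\nu_j=\frac MS\,\beta_j\,t_j^{-1/p}\quad(j<J).$$
Lemma 3 gives $S\lesssim B^{1-2/q}+\Phi$. We may assume that $\Phi$ is finite. Note that $\sum_j\nu_jt_j=M$ and $\nu_{j+1}\le\nu_j/\sqrt2$.

The values $\nu_j\le1/4$ sum to less than one. Select at most one such index $I$, with $\mathbb P(I=j)=\nu_j$, independently of everything else. Return
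$$X=Y_{t_0}+\sum_{j:\,\nu_j>1/4}D_{t_j}+\frac{D_{t_I}}{\nu_I},$$
omitting the last term if no index is selected.

*Bias.* The expectations telescope to $\mathbb EY_{t_J}$, or to $x^*$ if $J=\infty$. The series converges absolutely because $\sum_j\beta_j<\infty$.

*Error.* We have $\beta_j/\nu_j=(S/M)\,t_j^{1/p}$. For finite $p$, the $L_p$ norm of the last term is at most a constant times
$$\Big(\sum_j\nu_j(\beta_j/\nu_j)^p\Big)^{1/p}\le\frac SM\,M^{1/p}=t_0^{-1/2}.$$
For $p=\infty$ it is $O(S/M)=O(t_0^{-1/2})$. The other terms contribute $O(t_0^{-1/2}+\sum_j\beta_j)=O(t_0^{-1/2})$ to the error. The total is at most $B$ when $C$ is large.

*Cost.* Level $j$ is run with probability at most $4\nu_j$. Hence $\mathbb EK\lesssim t_0+M\lesssim B^{-2}+(\Phi/B)^q$. ∎

**Proof of Lemma 2.** Fix $W>0$ and consider $\sum_jr_j^{-2/q}\kappa(r_j^2W)$. The terms with $r_j^{-2}<W$ form a geometric sum of size $O(W^{1/q})$.

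For the first kernel, the other terms vanish. For the second kernel, $q>1$, and the other terms sum to
$$W\sum_{j:\,r_j^2\le1/W}r_j^{2-2/q}\lesssim W^{1/q}.$$
The whole sum is zero when $W=0$. Multiply by $Z$, take expectations, and apply Hölder's inequality. ∎

### Step 2: Stability and the Merging Gap (Theorem 1)

Strong convexity makes $\Psi$ well defined and $1$-Lipschitz, with $\Psi(0)=x^*$.

**Stability.** Lemma 4 with $V=\nabla F$ and $\sigma=2$ gives $\|\bar x-x^*\|_{L_s}\lesssim n^{-1/2}$. Fact 1 gives $\|\bar g\|_{L_{2s}}\lesssim n^{-1/2}$.

Let $\zeta=v-\nabla F(\bar x)$. Given $\bar x$, the vector $\zeta-\bar g$ is a mean of $n$ independent centered vectors of norm at most $2L\|\bar x-x^*\|$. Therefore
$$\|\zeta-\bar g\|_{L_s}\lesssim1/n.\tag{5}$$

Now condition on $\bar x$ and $\mathcal D$. The third stage has mean direction $V(y)=\nabla F(y)+\zeta$, whose zero is $y^\circ=\Psi(-\zeta)$. Its noise has norm at most
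$$2L\|y_k-\bar x\|\le2L\|y_k-y^\circ\|+2L\|y^\circ-\bar x\|.$$
Apply Lemma 4 conditionally, and use $\|y^\circ-\bar x\|\le\|\zeta\|+\|\bar x-x^*\|$. This gives
$$\|y_n-y^\circ\|_{L_s}\lesssim n^{-1/2}\|y^\circ-\bar x\|_{L_s}\lesssim1/n.$$
Together with (5), this proves the first claim. The second follows from $\|\Psi(-\bar g)-x^*\|\le\|\bar g\|$.

**Merging gap.** Let $\bar g'$ and $\bar g''$ be the means for $\mathcal D'$ and $\mathcal D''$. Write $\Psi(-\bar g')=y+h$ and $\Psi(-\bar g'')=y-h$. With $r=n^{-1/2}$, we have $\|h\|_{L_{2s}}\lesssim r$.

The pooled point $\hat y=\Psi(-(\bar g'+\bar g'')/2)$ satisfies $\nabla F(\hat y)=\frac12(\nabla F(y+h)+\nabla F(y-h))$. By strong convexity, (3) and (4),
$$\|\hat y-y\|\le\|\nabla F(\hat y)-\nabla F(y)\|\le L\beta(\|h\|)\le L\beta(r)\left(\frac{\|h\|}r+\frac{\|h\|^2}{r^2}\right).$$
Applying the first claim to all three experts gives $\|D_n\|_{L_s}\lesssim\beta(r)+r^2$. Finally $r^2\le\beta(r)$, because $\omega(r)\ge r$ for $r\le1$. ∎

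Theorem 1 and Lemma 1 prove the upper bound of Theorem 3.

### Step 3: Non-Smooth Losses (Theorem 2)

**Upper bound.** Take $Y_n$ from Fact 2 with $G=2$, and let $D_n=Y_{2n}-Y_n$. With exact subgradients the run is deterministic, so Lemma 1 applies with $\omega\equiv1$ for every $p$. With stochastic subgradients it applies for $p\le2$. Evaluating $\Phi=\int_\delta^Br^{-2/q}dr$ gives the three cases.

**The hard function.** By monotonicity in $\delta$, it suffices to prove the lower bounds for $0<\delta\le1/64$. Set
$$t_\delta=(64\delta)^{-2},\qquad m=2\lceil t_\delta\rceil,\qquad\gamma=\frac1{16m^2}.$$
Let $u_1,\dots,u_m$ be a uniformly random orthonormal system in $\mathbb R^d$. Define
$$a_i=\sum_{k<i}\frac{u_k}{4k}+\frac34u_i\quad(i\le m),\qquad a_{m+1}=\sum_{k\le m}\frac{u_k}{4k},$$
$$f(x)=\max_{i\le m+1}\{\langle a_i,x\rangle-i\gamma\}.$$
Since $\|a_i\|^2\le\pi^2/96+9/16<1$, the function $f$ is $1$-Lipschitz. The oracle returns $f(x)$ and the active $a_i$ of smallest index.

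The point $-a_{m+1}$ lies in the unit ball. At this point, piece $m+1$ exceeds piece $i\le m$ by
$$\frac3{16i}-\sum_{k=i}^m\frac1{16k^2}-(m+1-i)\gamma\ \ge\ \frac3{16i}-\frac2{16i}-\frac1{16m}\ \ge\ 0.$$
Hence $a_{m+1}\in\partial f(-a_{m+1})$, and so $x^*=-a_{m+1}$.

For an integer $1\le t\le t_\delta$, define the unit vector $w_t=-t^{-1/2}\sum_{t<k\le2t}u_k$. Then
$$\langle x^*,w_t\rangle\ge\frac1{8\sqrt t}.\tag{6}$$

**Short runs miss $w_t$.** Fix an estimator satisfying (1). From now on, expectations include the choice of the $u_k$. Consider a simulation of the first $m$ queries, in which query $l$ is answered using only pieces $1,\dots,l$.

In the simulation, the $l$-th query $x_l$ depends only on the random seed and $u_1,\dots,u_{l-1}$. Given these, each $u_k$ with $k\ge l$ is uniform on the unit sphere of a subspace of dimension at least $d-m$. Put $\tau=\gamma/(2m)$. By Chebyshev's inequality and a union bound, except with probability $m^2/((d-m)\tau^2)$,
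$$|\langle x_l,u_k\rangle|\le\tau\quad\text{for all }l\le k\le m.$$

For $i>l$, the vector $a_i-a_l$ is a combination of $u_l,\dots,u_m$ with coefficients of absolute value at most one. On the event above, $\langle a_i-a_l,x_l\rangle\le\gamma/2$, so piece $i$ is inactive at $x_l$. By induction, the real and simulated runs agree for the first $m$ queries.

If the simulation stops within $t$ queries, its output depends only on the seed and $u_1,\dots,u_t$. Given these, $w_t$ is uniform on the unit sphere of their orthogonal complement. Therefore, in the real run,
$$\mathbb P\big(K\le t,\ |\langle X,w_t\rangle|>d^{-1/4}\|X\|\big)\le\pi_d:=\frac{m^2\tau^{-2}+\sqrt d}{d-m}.$$
Since $\|X\|_{L_p}\le B+1$, Hölder's inequality gives
$$\mathbb E\big[|\langle X,w_t\rangle|\,\mathbf 1\{K\le t\}\big]\le(B+1)\big(d^{-1/4}+\pi_d^{1/q}\big)\le\delta,\tag{7}$$
once $d$ is a sufficiently large polynomial in $(B+1)/\delta$.

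**Long runs must compensate.** Let $2T\le t\le t_\delta$, so that $\mathbb P(K\le t)\ge1/2$. The bias bound holds for each fixed choice of the $u_k$. Combining it with (6) and (7),
$$-\delta\le\mathbb E\langle X-x^*,w_t\rangle\le\delta-\frac1{16\sqrt t}+\mathbb E\big[\|X-x^*\|\,\mathbf 1\{K>t\}\big].$$
Since $2\delta\le1/(32\sqrt t)$, the last expectation is at least $1/(32\sqrt t)$.

Let $\mathcal G=\{1,2,4,\dots\}\cap[2T,t_\delta]$. Apply Lemma 2 with $Z=\|X-x^*\|$, $W=K$ and $r=t^{-1/2}$. This gives
$$B\,T^{1/q}\gtrsim\sum_{t\in\mathcal G}t^{1/q-1/2}.\tag{8}$$

**First case: $p>2$ and any $B\ge\delta$.** If $T\ge t_\delta/4$, then $T\gtrsim\delta^{-2}\ge B^{-q}\delta^{q-2}$. Otherwise $\mathcal G$ contains some $t>t_\delta/2$, and (8) again gives $T\gtrsim B^{-q}\delta^{q-2}$. This is the stated bound.

**Second case: $p\le2$ and $B\le c$.** If $T<1/2$, then $1\in\mathcal G$ and (8) forces $B\gtrsim1$. This is impossible for small $c$, so $T\ge1/2$.

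If $T\ge t_\delta\delta/(8B)$, then $T\gtrsim B^{-2}(B/\delta)\gtrsim B^{-2}\log^2(eB/\delta)$, which suffices.

Otherwise $t_\delta/(2T)>4B/\delta$. Then $\mathcal G$ has at least $\log_2(2B/\delta)\ge1$ elements, and its smallest element is at most $4T$. For $p=2$, (8) gives $B\sqrt T\gtrsim\log_2(2B/\delta)$. For $p<2$, the smallest element alone gives $B\sqrt T\gtrsim1$.

**Third case: $p=2$ and any $B\ge\delta$.** If $T\le1/\delta$ and $\delta$ is small, then $|\mathcal G|\gtrsim\log(1/\delta)$. By (8), $B^2T\gtrsim\log^2(1/\delta)$. ∎

### Step 4: Smooth Losses (Lower Bound of Theorem 3)

We construct a minimizer that, as a function of the data mean, is far from affine at every scale along a Cantor set.

**The hard loss.** Let $r_j=B4^{-j}$ for $j\ge1$. For signs $\varepsilon_j\in\{\pm1\}$, put
$$\theta=\sum_jr_j\varepsilon_j,\qquad\chi(\theta)=\sum_j(-1)^j\beta(r_j)\,\varepsilon_j.$$
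The values of $\theta$ form a compact null set $\mathcal C\subset[-B/3,B/3]$. If $\theta,\theta'\in\mathcal C$ first differ at digit $j$, then $|\theta-\theta'|\ge4r_j/3$. By (4),
$$|\chi(\theta)-\chi(\theta')|\le\tfrac83\beta(r_j)\le2\beta(|\theta-\theta'|).\tag{9}$$

Extend $\chi$ by constants outside the convex hull of $\mathcal C$. On each bounded complementary interval $(a,a+w)$, set
$$\chi(a+uw)=\chi(a)+\big(\chi(a+w)-\chi(a)\big)(3u^2-2u^3),\qquad0\le u\le1.$$
By (9), on this interval $|\chi'|\le3$ and $|\chi''|\le12\omega(w)/w$. The derivative vanishes at both ends. Together with (9), this shows that $\chi$ is $3$-Lipschitz on $\mathbb R$.

Define $\chi'=0$ on the null set $\mathcal C$. Since $\omega(r)/r$ is nonincreasing, $\chi'$ has modulus $12\omega$ on each closed complementary interval. For two points that are not in the same interval, compare each with the endpoint of its interval lying between them. This gives modulus $24\omega$ on all of $\mathbb R$.

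Let $\psi(\theta)=\frac34\theta+\frac1{100}\chi(\theta)$. Its slopes lie in $[1/2,1]$, and $|\psi|\le B$ on $\mathcal C$. Define $\varphi$ by $\varphi'=\psi^{-1}$, and take
$$\ell(x;z)=\varphi(x)-zx,\qquad z\in\{\pm1\},\qquad\mathbb E_\theta z=\theta,\qquad|\theta|\le\tfrac13.$$
The minimizer is $x^*=\psi(\theta)$, which lies in $[-1,1]$. Also $|\ell'(x^*;z)|=|\theta-z|\le2$.

Almost everywhere, $\varphi''=1/(\psi'\circ\varphi')\in[1,2]$, and
$$|\varphi''(x)-\varphi''(y)|\le4\cdot\tfrac{24}{100}\,\omega(2|x-y|)\le2\omega(|x-y|).$$
Integrating this gives (3), so Assumption 2 holds. If $\omega(0+)=0$, then $\varphi$ is twice continuously differentiable.

Fix an estimator satisfying (1). We reveal each sample at its first query and let $K$ count only distinct samples. Then $K$ is a stopping time with $\mathbb E_\theta K\le T$. The *transcript* consists of the seed and $z_1,\dots,z_K$.

**The baseline term.** The minimizers for $\theta=\pm8B$ are at least $8B$ apart. In each case, Markov's inequality gives $|X-x^*|<4B$ with probability at least $3/4$. So the two transcript laws are at total variation distance at least $1/2$. By Wald's identity, their Kullback–Leibler divergence is $O(B^2T)$. Pinsker's inequality gives
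$$T\gtrsim B^{-2}.\tag{10}$$

**A test at each scale.** Now draw the $\varepsilon_j$ independently and uniformly, and put
$$\xi_j=4\varepsilon_{j+1}-\varepsilon_j.$$
Then $|\xi_j|\le5$. Conditionally on all digits other than $j$ and $j+1$, the variable $\xi_j$ is orthogonal to both $1$ and $\theta$, because $4r_{j+1}=r_j$. On the other hand,
$$|\mathbb E[\psi(\theta)\xi_j]|=\frac{4\beta(r_{j+1})+\beta(r_j)}{100}\ge\frac{\beta(r_j)}{100}.$$
Replacing $\psi(\theta)$ by $X$ changes this expectation by at most $5\delta$. Hence
$$|\mathbb E[X\xi_j]|\ge\frac{\beta(r_j)}{200}\qquad\text{whenever }\beta(r_j)\ge1000\,\delta.\tag{11}$$

**Short runs barely correlate with the test.** Define
$$\lambda(\vartheta)=\sum_{i\le K}\log(1+\vartheta z_i),\qquad W=K+\lambda'(\theta)^2.$$
Given $\theta$, the score increments $z_i/(1+\theta z_i)$ are centered, with variance $1/(1-\theta^2)\le9/8$. Wald's second identity gives $\mathbb EW\le3T$.

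Let $\mathcal F_j$ be generated by the transcript and all digits other than $j$ and $j+1$. We claim that, almost surely,
$$|\mathbb E[\xi_j\mid\mathcal F_j]|\lesssim\min\{1,\,r_j^2W\}.\tag{12}$$
Since $|\xi_j|\le5$, only the case $r_j^2W\le1$ needs proof.

Given $\mathcal F_j$, there are four candidates $\theta^{(1)},\dots,\theta^{(4)}$ for $\theta$, with corresponding values $\xi^{(1)},\dots,\xi^{(4)}$ of $\xi_j$. All lie within $3r_j$ of $\theta$. The stopping rule does not depend on the parameter, so Bayes' formula gives
$$\mathbb E[\xi_j\mid\mathcal F_j]=\frac{\sum_a\xi^{(a)}\Lambda(\theta^{(a)})}{\sum_a\Lambda(\theta^{(a)})},\qquad\Lambda(\vartheta)=e^{\lambda(\vartheta)-\lambda(\theta)}.$$
The denominator is at least one, because $\theta$ itself is a candidate.

On $[-1/3,1/3]$ we have $|\lambda''|\le9K/4$. At points of this interval within $3r_j$ of $\theta$, it follows that
$$|\lambda'|\le\sqrt W+7r_jW\le8\sqrt W,\qquad\Lambda\le e^{24},\qquad|\Lambda''|=|\lambda'^2+\lambda''|\,\Lambda\lesssim W.$$
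Expand $\Lambda$ to first order at $\theta$. The affine part cancels in the numerator, because $\sum_a\xi^{(a)}=\sum_a\xi^{(a)}\theta^{(a)}=0$. The remainder is $O(r_j^2W)$, which proves (12).

**Summing over scales.** The output $X$ is $\mathcal F_j$-measurable. By (11) and (12),
$$\beta(r_j)\lesssim\mathbb E\big[|X|\min\{1,r_j^2W\}\big]\qquad\text{whenever }\beta(r_j)\ge1000\,\delta.$$
Since $|\psi|\le B$ on $\mathcal C$, we have $\|X\|_{L_p}\le2B$. Lemma 2 now gives
$$B\,T^{1/q}\gtrsim\sum_{j:\,\beta(r_j)\ge1000\delta}\beta(r_j)\,r_j^{-2/q}.$$
By (10), we also have $BT^{1/q}\gtrsim B^{1-2/q}$. Adding the two bounds and applying Lemma 3 yields $BT^{1/q}\gtrsim B^{1-2/q}+\Phi(\delta,B)$. Therefore
$$T\gtrsim\frac1{B^2}+\left(\frac{\Phi(\delta,B)}B\right)^q.\qquad∎$$
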